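# A Short Proof of the Weak Convergence of Multidimensional Empirical Processes under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a strictly stationary sequence $\{\mathbf X_i,\ -\infty<i<\infty\}$ of random vectors in $[0,1]^p$, $p\ge 1$, whose coordinates are uniformly distributed on $[0,1]$. Write $\mathscr M_a^b=\sigma(\mathbf X_i: a\le i\le b)$. The sequence is strong mixing (s.m.) if

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathscr M_{-\infty}^{0},\ B\in\mathscr M_n^{\infty}\}\to0\qquad(n\to\infty).\tag{1}$$

Inequalities between vectors are read coordinatewise, and $[x]$ is the integer part of $x$. With $F(\mathbf t)=P\{\mathbf X_0\le\mathbf t\}$, the empirical process is

$$W_n(\mathbf t)=n^{-1/2}\sum_{i=1}^n\big(1\{\mathbf X_i\le \mathbf t\}-F(\mathbf t)\big),\qquad \mathbf t\in[0,1]^p.\tag{2}$$

It is a random element of the Skorokhod space $D^p[0,1]$ of functions on $[0,1]^p$, which carries the $J_1$-topology. We denote by $W$ the centered Gaussian process with covariance

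$$R(\mathbf s,\mathbf t)=\sum_{k=-\infty}^{\infty}\operatorname{Cov}\big(1\{\mathbf X_0\le\mathbf s\},\,1\{\mathbf X_k\le\mathbf t\}\big).\tag{3}$$

This series converges absolutely if $\sum\alpha(n)<\infty$.

Yoshihara [14] showed that $W_n$ converges in law to $W$, and that the corresponding sequential process converges, if for some $\delta>0$

$$\alpha(n)=O(n^{-5/2-\delta})\quad(p=1),\qquad\quad \alpha(n)=O(n^{-3p/2-\delta})\quad(p\ge2).\tag{4}$$

He proved two fourth moment bounds for mixing sums and referred to Sen [10] for the rest of the argument. For $p=1$ the exponent was lowered by Shao and Yu [11].

Rio ([9], Chap. 7) obtained the convergence of $W_n$ for every $p$ when $\alpha(n)=O(n^{-a})$, $a>1$. He controls the process on dyadic boxes with a Fuk–Nagaev inequality for s.m. sequences, which in turn rests on blocking and coupling. Bücher [1] deduced the sequential theorem from Rio's by proving an Ottaviani inequality for s.m. sequences. That step has been extended to general classes of functions in [4].

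The purpose of this note is to give a shorter proof of both theorems of [14], under a condition weaker than $\alpha(n)=O(n^{-a})$, $a>1$. Mixing enters the proof of tightness once, through the covariance of two bounded variables. That proof needs no blocking or coupling, and no higher moment, exponential or Ottaviani inequality for mixing sums. It treats all dimensions alike, and it covers the sequential process by taking time as one more coordinate.

Several of the devices are borrowed. Random signs for summing variances over a partition, and the reduction to dyadic boxes, are found in Rio [9]. Telescoping conditional expectations goes back to Gordin [6] and McLeish [8]. Under other dependence conditions, Wu [13] compares the empirical distribution function with its conditional version, and Dedecker and Prieur [5] and Dedecker [3] obtain tightness from Rosenthal-type inequalities. The point added here is in Lemma 1: the sums of squared increments of the approximating martingales are bounded by conditional cell counts. One variance estimate for these counts therefore controls both the martingales and the error of approximation.

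## 2. Weak Convergence of the Empirical and Sequential Empirical Processes

The first theorem contains Theorem 1 of [14].

**Theorem 1.** *Let $\{\mathbf X_i\}$ be strictly stationary with uniform coordinates, as in Section 1, and assume that*

$$\alpha(n)=O\big(n^{-1}(\log n)^{-b}\big)\tag{5}$$

*for some $b>2p+1$. Then $W$ has a continuous version, and $W_n$ converges in law to $W$ in $D^p[0,1]$.*

For the second theorem, put

$$W_n^*(\mathbf t,u)=n^{-1/2}\sum_{i=1}^{[nu]}\big(1\{\mathbf X_i\le \mathbf t\}-F(\mathbf t)\big),\qquad \mathbf t\in[0,1]^p,\ 0\le u\le1,\tag{6}$$

and let $W^*$ be the centered Gaussian process with $EW^*(\mathbf s,v)W^*(\mathbf t,u)=\min(u,v)R(\mathbf s,\mathbf t)$.

**Theorem 2.** *In the same setting, assume (5) for some $b>2p+3$. Then $W^*$ has a continuous version, and $W_n^*$ converges in law to $W^*$ in $D^{p+1}[0,1]$.*

If $\alpha(n)=O(n^{-a})$ with $a>1$, then (5) holds for every $b$. In particular, both theorems apply under (4).

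## 3. Proofs

Set $\alpha(0)=1/4$ and $\Lambda(q)=\sum_{k\ge q}\alpha(k)$. Constants $K$ depend only on the dimension, on $b$ and on the sequence $\alpha$, and may change from line to line. For a vector, $|\cdot|$ is the maximum norm. We use four textbook facts.

**(A)** *Covariance inequality* ([7], Theorem 17.2.1). If $\xi$ is $\mathscr M_{-\infty}^i$-measurable, $\eta$ is $\mathscr M_{i+k}^\infty$-measurable and $|\xi|,|\eta|\le1$, then $|\operatorname{Cov}(\xi,\eta)|\le4\alpha(k)$. The case $k=0$ is trivial.

**(B)** *Burkholder's inequality* ([2], Theorem 3.2). Bounded martingale differences $z_1,\dots,z_n$ satisfy $E(\sum z_i)^4\le C\,E(\sum z_i^2)^2$, with an absolute constant $C$.

**(C)** *Scalar central limit theorem* ([7], Theorem 18.5.4). If $\sum\alpha(n)<\infty$ and $f$ is a bounded real Borel function, then $n^{-1/2}\sum_{i=1}^n(f(\mathbf X_i)-Ef(\mathbf X_i))$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\sum_{k=-\infty}^\infty\operatorname{Cov}(f(\mathbf X_0),f(\mathbf X_k))$. The variances tend to $\sigma^2$, so this includes the case $\sigma=0$.

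**(D)** *Convergence criterion* ([12], Theorems 1.5.4 and 1.5.7, Addendum 1.5.8). Let $w(x,h)=\sup_{|\mathbf s-\mathbf t|<h}|x(\mathbf s)-x(\mathbf t)|$. Suppose that the finite dimensional distributions of random elements $V_n$ of $D^d[0,1]$ converge to those of $V$, and that $\lim_{h\to0}\limsup_nP\{w(V_n,h)>\varepsilon\}=0$ for every $\varepsilon>0$. Then $V$ has a continuous version, and $V_n$ converges in law to $V$. (The reference gives convergence for the uniform metric, which implies $J_1$-convergence.)

To handle the two theorems together, define for $1\le i\le n$

$$\mathbf Y_i=\mathbf X_i,\ \ d=p\quad\text{(Theorem 1)},\qquad\quad \mathbf Y_i=(\mathbf X_i,\,i/n),\ \ d=p+1\quad\text{(Theorem 2)}.$$

In either case the hypothesis is (5) with $b>2d+1$, and $\mathbf Y_i\in(0,1]^d$ almost surely. For Borel sets $B$ put

$$\mu_n(B)=\frac1n\sum_{i=1}^nP\{\mathbf Y_i\in B\},\qquad \nu_n(B)=n^{-1/2}\Big(\sum_{i=1}^n1_B(\mathbf Y_i)-n\mu_n(B)\Big).$$

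Then $V_n(\mathbf t)=\nu_n((\mathbf 0,\mathbf t])$, $\mathbf t\in[0,1]^d$, is $W_n$ in the first case and $W_n^*$ in the second. The coordinates of $\mathbf X_i$ are uniform, and an interval of length $h$ contains at most $nh+1$ of the points $i/n$. Hence

$$\mu_n\{\mathbf y:\ x<y_j\le x+h\}\le h+1/n\qquad(1\le j\le d).\tag{7}$$

The first lemma is the main step. Its bound does not involve the number of sets.

**Lemma 1.** *Assume $\sum\alpha(n)<\infty$. Let $\mathscr P$ be a finite family of disjoint Borel sets with $\mu_n(B)\le\tau$ for all $B\in\mathscr P$. Then for every integer $q\ge1$*

$$E\max_{B\in\mathscr P}|\nu_n(B)|\le K\big\{q\,(\tau+1/n)^{1/4}+\Lambda(q)^{1/2}\big\}.\tag{8}$$

*Proof.* For $l\ge0$ introduce the conditional counts

$$T_l(B)=\sum_{i=1}^n\pi_{i,l}(B),\qquad \pi_{i,l}(B)=P\{\mathbf Y_i\in B\mid\mathscr M_{-\infty}^{i-l}\}.$$

All of them have mean $n\mu_n(B)$, and $T_0(B)=\sum_i1_B(\mathbf Y_i)$. Therefore

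$$n^{1/2}\nu_n(B)=\sum_{l=0}^{q-1}\{T_l(B)-T_{l+1}(B)\}+\{T_q(B)-ET_q(B)\}.\tag{9}$$

Choose signs $\varepsilon_B=\pm1$, and let $f=\sum_B\varepsilon_B1_B$ and $g_i=E(f(\mathbf Y_i)\mid\mathscr M_{-\infty}^{i-l})$. The sets are disjoint, so $|f|\le1$ and $|g_i|\le1$. For $i\le j$ the variable $g_i$ is $\mathscr M_{-\infty}^{j-l}$-measurable, and (A) gives

$$\operatorname{Cov}(g_i,g_j)=\operatorname{Cov}(g_i,f(\mathbf Y_j))\le4\alpha(j-i+l).$$

Thus $\sum_B\varepsilon_BT_l(B)=\sum_ig_i$ has variance at most $8n\Lambda(l)$. Averaging over all choices of signs cancels the covariances between different sets and leaves

$$\sum_B\operatorname{Var}T_l(B)\le8n\Lambda(l).\tag{10}$$

For fixed $l$ and $B$, the variables $z_i=\pi_{i,l}(B)-\pi_{i,l+1}(B)$ are martingale differences for the filtration $(\mathscr M_{-\infty}^{i-l})_i$. Since $z_i^2\le|z_i|\le\pi_{i,l}(B)+\pi_{i,l+1}(B)$, we have

$$\sum_iz_i=T_l(B)-T_{l+1}(B),\qquad \sum_iz_i^2\le T_l(B)+T_{l+1}(B).$$

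Now use (B), then (10) together with $\sum_B\mu_n(B)^2\le\tau$:

$$\sum_BE\{T_l(B)-T_{l+1}(B)\}^4\le2C\sum_B\{ET_l(B)^2+ET_{l+1}(B)^2\}\le4C\{n^2\tau+8n\Lambda(0)\}.\tag{11}$$

Finally, $E\max_B|\xi_B|\le(\sum_BE|\xi_B|^r)^{1/r}$ for any random variables $\xi_B$ and $r\ge1$. Apply this with $r=4$ to each of the first $q$ terms of (9), and with $r=2$ to the last. Then (11) and (10) give (8). ∎

**Lemma 2.** *Assume (5) with $\gamma=(b-2d-1)/2>0$. Then for all integers $m\ge1$ and $n\ge2^{m+2}$*

$$E\,w(V_n,2^{-m-1})\le K(m^{-\gamma}+n^{-1/2}).\tag{12}$$

*Proof.* Let $L=[\log_2n]$, so that $L\ge m+2$ and $1/n\le2^{-L}<2/n$. A dyadic interval of level $k\ge0$ is a set $(i2^{-k},(i+1)2^{-k}]$ with $i$ an integer, $0\le i<2^k$. For $\mathbf k\in\{0,\dots,L\}^d$, let $\mathscr P_{\mathbf k}$ be the partition of $(0,1]^d$ into the boxes whose $j$th side is dyadic of level $k_j$ for each $j$. Put

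$$\Delta_{\mathbf k}=\max_{B\in\mathscr P_{\mathbf k}}|\nu_n(B)|,\qquad S=\sum_{m\le|\mathbf k|\le L}\Delta_{\mathbf k}.$$

If $|\mathbf k|=r\ge1$, then by (7) Lemma 1 applies with $\tau=2^{1-r}$. Take $q=[2^{r/8}]+1$. Since (5) implies $\Lambda(q)\le K(\log q)^{1-b}$, we obtain

$$E\Delta_{\mathbf k}\le K\big(2^{-r/8}+r^{(1-b)/2}\big)\le Kr^{-d-\gamma}.$$

At most $d(r+1)^{d-1}$ indices have $|\mathbf k|=r$, so

$$ES\le K\sum_{r\ge m}r^{-1-\gamma}\le Km^{-\gamma}.\tag{13}$$

It remains to bound the oscillation of $V_n$ by $S$. Let $G$ be the set of multiples of $2^{-L}$ in $[0,1]$. An interval $(x,y]$ with $x,y\in G$ is the disjoint union of its maximal dyadic subintervals, and these have level at most $L$. No level occurs three times, since the parent of the middle interval would then lie in $(x,y]$. If $y-x\le2^{-m}$, only levels $\ge m$ occur.

Taking products, we see that a box $Q=(\mathbf x,\mathbf y]$ with vertices in $G^d$ and one side of length at most $2^{-m}$ is a disjoint union of at most $2^d$ members of each $\mathscr P_{\mathbf k}$, $m\le|\mathbf k|\le L$. Thus $|\nu_n(Q)|\le2^dS$. Changing one coordinate at a time, we conclude that

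$$|V_n(\mathbf t)-V_n(\mathbf s)|\le d\,2^dS\qquad(\mathbf s,\mathbf t\in G^d,\ |\mathbf s-\mathbf t|\le2^{-m}).\tag{14}$$

For arbitrary $\mathbf t$, round the coordinates down and up to get points $\mathbf t^-\le\mathbf t\le\mathbf t^+$ of $G^d$. By (7), the set $(\mathbf 0,\mathbf t^+]\setminus(\mathbf 0,\mathbf t^-]$ has $\mu_n$-measure at most $3d/n$. The number of $\mathbf Y_i$ in $(\mathbf 0,\mathbf t]$ is nondecreasing in $\mathbf t$, so

$$V_n(\mathbf t^-)-3dn^{-1/2}\le V_n(\mathbf t)\le V_n(\mathbf t^+)+3dn^{-1/2}.$$

If $|\mathbf s-\mathbf t|<2^{-m-1}$, then $|\mathbf t^+-\mathbf s^-|\le2^{-m-1}+2^{1-L}\le2^{-m}$, and (14) yields

$$V_n(\mathbf t)-V_n(\mathbf s)\le V_n(\mathbf t^+)-V_n(\mathbf s^-)+6dn^{-1/2}\le d\,2^dS+6dn^{-1/2}.$$

The same holds with $\mathbf s$ and $\mathbf t$ exchanged, so (12) follows from (13). ∎

*Proof of Theorem 1.* Apply (C) to linear combinations of the functions $1\{\,\cdot\le\mathbf t\}$. By the Cramér–Wold device, the finite dimensional distributions of $W_n$ converge to those of $W$. Lemma 2 with $d=p$ and Markov's inequality give the other hypothesis of (D). ∎

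*Proof of Theorem 2.* By (D) and Lemma 2 with $d=p+1$, only the finite dimensional distributions need to be identified. Fix $\mathbf t_1,\dots,\mathbf t_k$ and $0=u_0<u_1<\dots<u_J\le1$, and consider the vectors

$$\mathbf Z_{n,j}=\big(W_n^*(\mathbf t_r,u_j)-W_n^*(\mathbf t_r,u_{j-1})\big)_{r\le k},\qquad 1\le j\le J.$$

By stationarity and Theorem 1, $\mathbf Z_{n,j}$ converges in law to $(u_j-u_{j-1})^{1/2}(W(\mathbf t_r))_{r\le k}$. Delete the first $[n^{1/4}]$ summands from each $\mathbf Z_{n,j}$, which changes each coordinate by at most $n^{-1/4}$. By (1), the joint distribution function of the shortened vectors differs from the product of their distribution functions by at most $(J-1)\,\alpha([n^{1/4}])$, and this tends to $0$. So the $\mathbf Z_{n,j}$ converge jointly to independent Gaussian vectors, whose joint law is that of the corresponding increments of $W^*$. Summing the increments completes the proof. ∎

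## References

1. Bücher, A.: A note on weak convergence of the sequential multivariate empirical process under strong mixing. J. Theoret. Probab. **28**, 1028–1037 (2015)
2. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973)
3. Dedecker, J.: An empirical central limit theorem for intermittent maps. Probab. Theory Related Fields **148**, 177–195 (2010)
4. Dedecker, J., Kroll, M., Merlevède, F., Wendler, M.: The empirical process of strongly mixing data. arXiv:2612.26461 (2026)
5. Dedecker, J., Prieur, C.: An empirical central limit theorem for dependent sequences. Stochastic Process. Appl. **117**, 121–142 (2007)
6. Gordin, M.I.: The central limit theorem for stationary processes. Soviet Math. Dokl. **10**, 1174–1176 (1969)
7. Ibragimov, I.A., Linnik, Yu.V.: Independent and stationary sequences of random variables. Groningen: Wolters-Noordhoff 1971
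8. McLeish, D.L.: A maximal inequality and dependent strong laws. Ann. Probab. **3**, 829–839 (1975)
9. Rio, E.: Théorie asymptotique des processus aléatoires faiblement dépendants. Berlin: Springer 2000. English edition: Asymptotic theory of weakly dependent random processes. Berlin: Springer 2017
10. Sen, P.K.: Weak convergence of multidimensional empirical processes for stationary ϕ-mixing processes. Ann. Probab. **2**, 147–154 (1974)
11. Shao, Q.-M., Yu, H.: Weak convergence for weighted empirical processes of dependent sequences. Ann. Probab. **24**, 2098–2127 (1996)
12. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. New York: Springer 1996
13. Wu, W.B.: Empirical processes of dependent random variables. arXiv:math/0412267 (2004)
14. Yoshihara, K.: Weak convergence of multidimensional empirical processes for strong mixing sequences of stochastic vectors. Z. Wahrscheinlichkeitstheorie verw. Gebiete **33**, 133–137 (1975)
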